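# Two Choices Suffice: Completing Ballots with a First-Order Markov Tree in Spatial Elections with Random Candidates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that in large random spatial elections, first and second choices determine every voter's entire ranking, up to a small relative error. The $m$ candidates are drawn from a continuous density and the $n$ voters from a $C^2$ density. Both densities are unknown, and are bounded above and below on an unknown smooth, bounded, convex region of known dimension $d$. Each voter names only her two nearest candidates, in order. For every $\epsilon>0$ and $\beta>2+1/d$, we give a polynomial-time procedure with the following guarantee when $m$ is large and $n\ge m^\beta$. With probability at least $1-\epsilon$, it recovers all distances between candidates to within $\epsilon$, up to a common scale, and places every candidate within $\epsilon m$ positions of its true place on every ballot. The procedure reads only the parameters of a first-order Markov tree. The guarantee holds even if the voter density depends on the candidates, and in that setting first choices alone cannot provide it.

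## 1. INTRODUCTION

A group choosing among many alternatives can rarely obtain a full ranking from each member. Ballots are often cut off after a few names, although rules such as Borda depend on the whole ranking. One response is *imputation*: learn a model from the partial ballots, use it to complete them, and apply the voting rule to the result [9].

Doucette and Cohen [8] proposed the restricted Markov tree for this purpose. They view a ranking as a trajectory through a hidden space of candidates, and record which candidates follow which. The model had its clearest advantage in a simulated spatial election where most agents ranked one or two candidates. They attributed this to the ability of a few leading preferences, with enough data, to predict the others.

It is not clear that such short ballots contain the necessary information. When there are many candidates, a voter's first two choices lie very close together, and almost no pair of candidates ever shares a ballot. The ballots show which candidates are neighbours. A full ranking, however, depends on comparing long distances, across regions whose relative sizes are unknown.

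In this work, we prove that two choices are enough when the candidates are numerous and random, and the voters rank by distance and are drawn from a smooth positive density on the same smooth convex region. No longer ballot need be observed, and slightly more than $m^{2+1/d}$ voters suffice. We give an explicit way to decode a first-order tree into distances, and hence into complete ballots. The completed ballots give a nearly optimal Borda winner, and the distances give a candidate of nearly optimal social cost. The guarantees are asymptotic, and we obtain no rate of convergence.

## 2. BACKGROUND

Markov models of ballots have mostly been assessed by experiment. The consistency results in [8] concern the model's own parameters and the central ranking of a Mallows or random utility model. Duchin and Tapp [10] recently found that first-order succession counts complete real ballots better than the other summaries they tested.

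Worst-case results for short ballots are negative. In a general metric space, every deterministic rule using top-$k$ ballots can be forced to elect a candidate whose total distance to the voters is $2m/k-1$ times the optimum [13]. For $k=2$ and $m\ge6$, the exact value is $m-1$ [19].

Recovering positions from rankings is known as *unfolding* [7]. Arias-Castro, Berenfeld and Kane [3] prove asymptotic uniqueness from complete rankings. A related literature recovers a point cloud from one nearest-neighbour list per point, with list lengths that grow as a power of the number of points [2, 12, 20]. The closest method is that of Hashimoto, Sun and Jaakkola [12], who use lists of length $\omega(m^{2/(d+2)}\log^{d/(d+2)}m)$. We adopt their plan of reading a density from the stationary law of a walk and then correcting distances. Their analysis averages the geometry within each long list. Our data consist of many lists per candidate, but of length two, and each step of our walk remains irregular however many voters there are.

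We use several ideas from other fields. For uniform voters, equation (1) below is Sibson's identity [18]. The route to a diffusion limit through an Alexandrov-type maximum principle and an invariant measure is due to Papanicolaou and Varadhan [16] and Lawler [15]; see [4] for degenerate lattice environments. Our maximum principle uses touching paraboloids, as in [6, 17]. Reading distance from the exponential decay of a diffusion is due to Varadhan [21]. Bou-Rabee and Gwynne [5] prove convergence for a different walk on Voronoi cells, whose reversible weights are computed from the geometry.

## 3. MODEL

A first-order Markov tree trained on ballots of length two stores the distribution of first choices at its root, and the distribution of second choices given the first at its leaves. We run the leaves as an ordinary Markov chain, allowing candidates to repeat. From $a$, the chain moves to the second choice of a random supporter of $a$.

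Consider for example uniform voters on $[0,10]$ and candidates at $1,3,4,8$. Table 1 shows the leaves for the two interior candidates. In both cases, the mean second choice is exactly the first choice.

| First choice | Supporters | Second choice | Mean |
|---|---|---|---|
| 3 | $[2,\,3.5]$ | 1 with probability $1/3$, 4 with probability $2/3$ | 3 |
| 4 | $[3.5,\,6]$ | 3 with probability $4/5$, 8 with probability $1/5$ | 4 |

*Table 1: Two leaves of a first-order tree.*

By Sibson's identity this holds in every dimension, so the chain moves without drift in the hidden coordinates. Non-uniform voters add a drift toward crowded regions. We will see that its size relative to the variance of a step does not depend on the local arrangement of candidates. This allows the voter density, and then the distances, to be recovered.

### 3.1 Formal Description of the Model

Fix $d\ge1$ and $\Lambda\ge1$. Let $\Omega\subset\mathbb R^d$ be open and convex, with smooth boundary, outward normal $\nu$, and $B(0,1/\Lambda)\subset\Omega\subset B(0,\Lambda)$. Let $f$ be a continuous probability density on $\bar\Omega$ with values in $[1/\Lambda,\Lambda]$. Let $\mathcal G$ be the set of probability densities on $\Omega$ with $g\ge1/\Lambda$ and $\|g\|_{C^2(\bar\Omega)}\le\Lambda$.

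The candidate set $X$ consists of $m$ independent draws from $f$. A density $g\in\mathcal G$ is then chosen, possibly depending on $X$, and $n$ voters are drawn independently from it. Voters rank candidates by Euclidean distance. We observe only the names of each voter's first two choices.

Let $\hat w(a,b)$ be the fraction of ballots equal to $(a,b)$, and let $\hat p(a)=\sum_b\hat w(a,b)$. The chain has transition probabilities $\hat w(a,b)/\hat p(a)$. Given weights $k\ge0$, the chain *stopped by $k$* stops at each visit to $a$ with probability $k(a)/(k(a)+\hat p(a))$.

Put $r=m^{-1/d}$. The procedure has parameters $\delta,\lambda>0$ and four steps.

1. Join two candidates if some ballot lists both. Let $\rho(a,b)$ be $r$ times their distance in this graph, and set $\psi_b(a)=(1-\rho(a,b)/\delta)_+$.
2. Set $\tau(a)=\hat p(a)^{2/d}\hat w_{(d+1)}(a)$, where $\hat w_{(j)}(a)$ is the $j$th largest entry of $\hat w(a,\cdot)$. Take a stationary distribution $\pi$ of the chain. Let $\mu$ be the probability vector proportional to $\pi\tau/\hat p$, and set
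$$R(b)=\frac{\sum_a\mu(a)\psi_b(a)}{\sum_a\hat p(a)\psi_b(a)}.$$
3. Start the chain at $a$, stop it by $k=\lambda^2R^{-2(d+1)/(d+2)}\tau$, and let $Y_a$ be its final position. Set
$$\Gamma(a,b)=-\lambda^{-1}\log\mathbb E\,\psi_b(Y_a).$$
4. Complete each ballot that begins with $a$ by appending the unlisted candidates in increasing order of $\Gamma(a,\cdot)$.

If a quantity is undefined, the output is arbitrary. Computing $\Gamma$ requires shortest paths and linear algebra, and takes $O(n+m^3)$ arithmetic operations.

Throughout, $c$ and $C$ are positive constants that may change between lines. They, and the constants in $O(\cdot)$, depend only on $d$ and $\Lambda$. We write $|E|$ for volume and $g(E)=\int_Eg$. By convexity, $|B(y,t)\cap\Omega|\ge ct^d$ for $y\in\bar\Omega$ and $t\le2\Lambda$.

### 3.2 Convergence and Consistency

**THEOREM 1.** *For every $\epsilon\in(0,1)$ there are $\delta$ and $\lambda$, depending only on $d,\Lambda,\epsilon$, with the following property. Fix $\Omega$ and $f$ as above and $\beta>2+1/d$. If $m$ is large enough and $n\ge m^\beta$, then with probability at least $1-\epsilon$:*

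*(i) there is $\sigma\in[c,C]$ such that $\big|\Gamma(a,b)/\sigma-|a-b|\big|\le\epsilon$ for all $a,b\in X$;*

*(ii) on every completed ballot, every candidate is within $\epsilon m$ positions of its place in that voter's true ranking.*

The proof has four parts. We first obtain two identities and an inequality for a single Voronoi cell of any shape. We then record the properties of a typical election. Together these show that the chain spends little time in rare configurations, so that its steps average to an isotropic diffusion. Finally we apply this limit to Steps 2 and 3 of the procedure.

#### 3.2.1 A Single Cell

Fix $a\in X$. For $x\in\Omega$ let
$$D_b(x)=\tfrac12\big(|x-b|^2-|x-a|^2\big),\qquad D=\min_{b\ne a}D_b .$$
The supporters of $a$ occupy the convex cell $V_a=\{x\in\Omega:D\ge0\}$, and their second choice attains the minimum. Let $w(a,b)$ be the probability of the ballot $(a,b)$, and put
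$$p(a)=g(V_a),\qquad F(a)=\int_{V_a}Dg,\qquad A(a)=\sum_bw(a,b)(b-a)(b-a)^{\mathsf T}.$$
Let $s_j(a)$ be the distance from $a$ to its $j$th nearest other candidate.

**LEMMA 1.** *With $\Sigma_a=\partial V_a\cap\partial\Omega$,*
$$\sum_bw(a,b)(b-a)=\int_{V_a}D\,\nabla g-\int_{\Sigma_a}Dg\,\nu, \tag{1}$$
$$\tfrac12\operatorname{tr}A(a)=\int_{V_a}D\,\big[(d+1)g+(x-a)\cdot\nabla g\big]-\int_{\Sigma_a}Dg\,(x-a)\cdot\nu. \tag{2}$$
*In particular,*
$$p(a)s_1(a)^2\le\operatorname{tr}A(a)\le CF(a). \tag{3}$$

PROOF. Where the second choice is $b$, we have $\nabla D=a-b$ and $\frac12|b-a|^2=D-(x-a)\cdot\nabla D$. Multiply each equation by $g$ and integrate by parts over $V_a$, using $D=0$ on $\partial V_a\cap\Omega$. For (3), convexity gives $(x-a)\cdot\nu\ge0$. □

Define the generator of the observed chain and its relative sampling error by
$$\mathsf Lu(a)=\sum_b\hat w(a,b)\big(u(b)-u(a)\big),\qquad e(a)=\frac1{F(a)}\sum_b|\hat w(a,b)-w(a,b)|\,|b-a|.$$
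The next lemma gives each candidate $b$ a handicap $u(b)$ and bounds the territory that $a$ can gain.

**LEMMA 2.** *Let $u:X\to\mathbb R$, and let $S_a$ be the set of $y\in\Omega$ for which $a$ minimizes $u(b)+\frac12|y-b|^2$ over $b\in X$. If $S_a\ne\emptyset$, then*
$$c\left(\frac{|S_a|}{|V_a|}\right)^{1/d}\le\frac{\mathsf Lu(a)}{F(a)}+C+Ce(a).$$

PROOF. Let $v_b=\sup_{y\in S_a}(-D_b(y))$. Then $v_b\le u(b)-u(a)$ and $|v_b|\le C|b-a|$. Therefore
$$\mathsf Lu(a)\ge\sum_bw(a,b)v_b-Ce(a)F(a).$$
Put $D^t=\min_{b\neq a}(D_b+tv_b)$. By dominated convergence, the last sum is the right derivative of $\int_\Omega(D^t)_+\,g$ at $t=0$.

Let $0<t\le1/2$. Each $D_b$ is affine, so $D^t((1-t)x+ty)\ge(1-t)D(x)$ for $x\in\Omega$ and $y\in S_a$. For $h>0$, let $E=\{x\in\Omega:D>h\}$. It follows that
$$\{x\in\Omega:D^t>(1-t)h\}\supset(1-t)E+tS_a .$$
Suppose $E\ne\emptyset$ and fix $y\in S_a$. The subset $(1-t)E+ty$ has $g$-measure at least $(1-Ct)g(E)$, because $\log g$ is Lipschitz. By the Brunn–Minkowski inequality, the rest of $(1-t)E+tS_a$ has volume at least $ct|E|^{1-1/d}|S_a|^{1/d}$. Since $E\subset V_a$,
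$$g\big((1-t)E+tS_a\big)\ge g(E)\big[1-Ct+ct(|S_a|/|V_a|)^{1/d}\big].$$
Integrating over $h$ shows that $\int(D^t)_+g$ is at least $(1-t)F(a)$ times the bracket. Equality holds at $t=0$, and comparing derivatives there proves the lemma. □

#### 3.2.2 Typical Elections

For functions on $X$, write $\|\phi\|_q^q=\sum_a|V_a||\phi(a)|^q$. Let $\ell(y)$ be the distance from $y$ to its second nearest candidate.

The rescaled view from $a$ is $\omega_a=(mf(a))^{1/d}(X-a)$. It lies in the space of locally finite counting measures with an atom at the origin, which has the vague topology. Let $M_m$ be the empirical law of the pairs $(a,\omega_a)$. Let $\mathbb P_0$ be the law of a unit Poisson process with the origin added.

A sequence of elections with $m\to\infty$ is *$K$-regular* if it satisfies the following, uniformly over candidates.

- **(R1)** $\sup_\Omega\ell\to0$, and $M_m\to f\,dx\otimes\mathbb P_0$ weakly.
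- **(R2)** $\sum_b|\hat w(a,b)-w(a,b)|=o(p(a))$, and $\|e\|_d\to0$.
- **(R3)** $m\sum_a|V_a|^2\le K$, and $\|\tau/F\|_{5d/4}\le K$.
- **(R4)** $c|a-b|-o(1)\le\rho(a,b)\le K(|a-b|+r)^{1/3}$.

**LEMMA 3.** *Let $n\ge m^\beta$ with $\beta>2+1/d$. There are $K=K(d,\Lambda,\epsilon)$ and events $\mathcal E_m$, of probability at least $1-\epsilon/2$ for large $m$, such that every sequence of elections taken from these events is $K$-regular.*

PROOF. It suffices to prove the limits in probability, and the bounds involving $K$ with probability close to one when $K$ is large. We write $\lesssim$ for inequality up to powers of $\log m$. "With high probability" means with probability tending to one.

*Spacing and (R1).* For fixed $y$, we have $\Pr(\ell(y)>tr)\le Ce^{-ct^d}$. A net argument shows that, with high probability, $\sup\ell\le Cr\log^{1/d}m$ and each row of $w$ has $O(\log m)$ nonzero entries. The positions and views of two given candidates converge jointly to independent samples of $f\,dx\otimes\mathbb P_0$. Hence integrals of bounded continuous functions against $M_m$ have the right limiting mean and vanishing variance. This gives (R1).

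We also have $\Pr(s_j(a)<tr)\le Ct^{jd}$ for $j\le3$. With high probability all $s_1(a)^{-d}$ are at most $m^3$, and after truncation at that value each has mean $O(m\log m)$. So, with high probability,
$$\sum_as_1(a)^{-d}\le m^2\log^2m. \tag{4}$$
Let $s=\min_as_1(a)$. By (4), both $ns^d$ and $ns^{d+1}/r$ exceed a fixed positive power of $m$. Note also that $p(a)\ge cs_1(a)^d$.

*(R2).* By Bernstein's inequality, with high probability all pairs satisfy
$$|\hat w-w|\le C\sqrt{w\log m/n}+C\log m/n, \tag{5}$$
and $\hat w=0$ wherever $w=0$. Summing over a row gives the first claim. By Cauchy–Schwarz and (3), $e\lesssim(nF)^{-1/2}+r/(nF)$. Using $F\ge cps_1^2$,
$$|V_a|\,e(a)^d\lesssim\frac{(np)^{1-d/2}}{ns_1^d}+\frac r{ns_1^{d+1}}\Big(\frac r{nps_1}\Big)^{d-1}.$$
The last factor is at most one, so by (4) the second terms sum to $\lesssim m^{2+1/d}/n$. The first terms sum to $\lesssim m^2/n$ when $d\ge2$. When $d=1$ they sum to $\lesssim(m^3/n)^{1/2}$, since $p\lesssim1/m$. All three bounds vanish.

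*(R3).* If $V_a$ reaches distance $tr$ from $a$, some point of $\Omega$ at that distance is the centre of an empty ball of radius $tr$. A net of bounded size shows that this has probability at most $Ce^{-ct^d}$. Thus every moment of $m|V_a|$ is bounded, and Markov's inequality gives the first claim.

By (5), $\tau\le Cp^{2/d}(w_{(d+1)}+\log m/n)$. The second term contributes $\lesssim p^{2/d-1}/(ns_1^2)$ to $\tau/F$. This is $\lesssim1/(ns^d)$ for $d\ge2$ and $\lesssim r/(ns^2)$ for $d=1$, so it vanishes.

For the first term, suppose $d=1$. If $w_{(2)}(a)>0$, then $a$ has two neighbours and the farther is at distance at least $|V_a|$. By (3), the contribution is at most $C$. If $d\ge2$, one of the three heaviest second choices is at distance at least $s_3(a)$, so the contribution is at most $C|V_a|^{2/d}/s_3(a)^2$. Moreover,
$$\mathbb E\sum_a|V_a|\Big(\frac{|V_a|^{2/d}}{s_3(a)^2}\Big)^{5d/4}=\mathbb E\Big[(m|V_a|)^{7/2}\big(r/s_3(a)\big)^{5d/2}\Big]\le C$$
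by Hölder's inequality, since $5d/2<3d$. Markov's inequality completes (R3).

*(R4), lower bound.* Tile space by cubes of side $Jr$ and diameter $h$, and keep those meeting $\Omega$. Call a cube bad if $\ell>2h$ somewhere in its intersection with $\Omega$. The ball of radius $h$ about a fixed point of that intersection then contains at most one candidate. Among any $N$ cubes, $cN$ have disjoint such balls. For large $J$, a Chernoff bound therefore shows that all $N$ are bad with probability at most $e^{-cNJ^d}$.

There are at most $Cm3^{dN}$ self-avoiding paths of $N$ touching cubes. For a large constant $J$, with high probability every such path with $N\ge\log m$ has at least $N/2$ good cubes.

Given a graph path from $a$ to $b$, draw each edge as two segments through a voter who cast the corresponding ballot. A point $y$ between that voter and either of her choices has that choice among its own two nearest candidates. It is therefore within $\ell(y)$ of a vertex of the path. So every good cube met by the curve is within $2h$ of a vertex, and each vertex accounts for at most $C$ cubes. The cubes met by the curve contain a self-avoiding path of at least $|a-b|/h$ cubes. Hence $|a-b|\le C\rho(a,b)+Cr\log m$.

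*(R4), upper bound.* Call $\{a,b\}$ tight if no candidate is at distance less than $|a-b|$ from both. These pairs form the relative neighbourhood graph. We first show that all of them appear on ballots.

Let $x_0$ be the midpoint of a tight pair, and let $a'$ be another candidate, say with $|a'-b|\ge|a-b|$. Then
$$|x_0-a'|^2-|x_0-a|^2=(a'-a)\cdot(a'-b)\ge\tfrac12|a'-a|^2 .$$
Thus $|x-a'|^2-|x-a|^2\ge s^2/4$ on $B(x_0,s/8)$. Every voter in this ball with $\big||x-a|^2-|x-b|^2\big|<s^2/4$ therefore lists $a$ and $b$.

The convex set $\Omega\cap B(x_0,s/8)$ has volume at least $cs^d$ and contains the diameter parallel to $b-a$. Its sections perpendicular to the middle half of that diameter have area at least $cs^{d-1}$. So the voters just described have mass at least $cs^{d+1}/|a-b|$. Since $|a-b|=2\ell(x_0)\lesssim r$, with high probability every tight pair appears.

We bound the lengths of tight paths using descending chains (compare [1]). Any $a,b$ are joined by a tight path whose vertices can each be reached from $a$ or $b$ by steps of decreasing lengths, all less than $|a-b|$. This follows by induction on $|a-b|$: if the pair is not tight, pass through a candidate closer to both. Erasing loops keeps such a chain descending.

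Let $T(y)$ be the largest tight-path distance between the nearest candidates of two points of $\Omega$ within $r$ of $y$. If $\ell(y)\le tr$ with $t\ge1$, these candidates are within $3tr$ of $y$. The expected number of self-avoiding descending chains starting there, with $j$ steps shorter than $6tr$, is at most $(Ct^d)^{j+1}/j!$. Take $j$ to be a large multiple of $t^d$. Except with probability $Ce^{-ct^d}$, the paths stay in $B(y,Ct^{d+1}r)$ and this ball contains at most $Ct^{d(d+1)}$ candidates. So every moment of $T(y)$ is bounded.

Let $Z(y,y')$ be $r$ times the tight-path distance between the nearest candidates of $y$ and $y'$. Subdividing the segment gives $(\mathbb EZ^{2d})^{1/(2d)}\le C(|y-y'|+r)$. Take nets of mesh $2^{-j}$ down to mesh $r$. The maximum of $Z$ over the $O(2^{jd})$ pairs at distance $O(2^{-j})$ in levels $j$ and $j+1$ has mean $O(2^{-j/2})$. The maximum of $rT$ over the finest net has mean $O(r^{1/2})$. Weight these maxima by $2^{j/3}$ and $r^{-1/3}$ respectively, and apply Markov's inequality to their sum. Chaining through the nets gives the upper bound. □

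#### 3.2.3 Convergence

Let
$$\kappa=\frac d{d+1},\qquad\mathcal L\varphi=\Delta\varphi+\kappa\,\nabla\log g\cdot\nabla\varphi=g^{-\kappa}\operatorname{div}(g^\kappa\nabla\varphi).$$
The next theorem identifies $\mathcal L$, with reflection at $\partial\Omega$, as the limiting generator of the chain.

**THEOREM 2.** *There is $\gamma=\gamma(d)>0$ with the following property. Take a $K$-regular sequence whose voter densities converge to $g$ in $C^1(\bar\Omega)$. Start the chain from a law $\xi_m$ and stop it by $k=\theta_m\tau$, where $\theta_m$ converges uniformly to a continuous $\theta>0$ on $\bar\Omega$. For large $m$, the chain stops almost surely from every state. Let $\zeta_m$ be the law of its final position. If $\xi_m\to\xi$ and $\zeta_m\to\zeta$ weakly, then*
$$\int\Big(\varphi-\frac{\mathcal L\varphi}{\gamma\theta g^{2/d}}\Big)d\zeta\le\int\varphi\,d\xi \tag{6}$$
*for every $\varphi\in C^2(\bar\Omega)$ with $\partial_\nu\varphi\ge0$ on $\partial\Omega$.*

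PROOF. *Step 1: local limits.* For a configuration $\omega$, define $w^\circ,p^\circ,F^\circ,A^\circ,\tau^\circ$ using Lebesgue measure on $\mathbb R^d$ in place of the voters. Unless indicated, they are evaluated at the origin. Under $\mathbb P_0$, every cell is a bounded polytope, so it has at least $d+1$ facets and $\tau^\circ>0$. The graph of positive weights is locally finite and strongly connected. The proof of Lemma 1 gives
$$\sum_{y\in\omega}w^\circ(0,y)\,y=0,\qquad\operatorname{tr}A^\circ=2(d+1)F^\circ. \tag{7}$$

Suppose $(a,\omega_a)\to(x,\omega)$, where $x\in\Omega$ and $\omega$ is such a configuration. A bounded cell and its division by second choices depend continuously on finitely many points. By scaling and (R2),
$$\frac AF\to\frac{A^\circ}{F^\circ},\qquad\frac\tau F\to g(x)^{2/d}\frac{\tau^\circ}{F^\circ},\qquad\frac{r^2\hat w(a,b)}{F(a)}\to f(x)^{2/d}\frac{w^\circ(0,y)}{F^\circ}, \tag{8}$$
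where $b$ is the candidate corresponding to $y\in\omega$. The last limit also holds after summing over $b$.

*Step 2: occupation bound.* Let $G(a,b)$ be the expected number of visits to $b$ from $a$, divided by $k(b)+\hat p(b)$. We claim that for large $m$ and all $\phi\ge0$,
$$\max_aG(F\phi)(a)\le C_*\|\phi\|_d, \tag{9}$$
with $C_*$ independent of $m$ and $\phi$. We may add a positive constant to $k$ and later let it decrease to zero, since the bound will not depend on it. Then $u=G(F\phi)$ is finite and solves $ku-\mathsf Lu=F\phi$. Suppose $U=\max u>0$.

Let $B=\{a:k(a)<\eta F(a)\}$. By (R1) and (8), the limiting fraction of candidates in $B$ is arbitrarily small when $\eta$ is small. By Cauchy–Schwarz and (R3), so is $\limsup\|1_B\|_d$.

Apply Lemma 2 to $-Ju/U$, where $J\ge4\Lambda^2$. If $S_a\ne\emptyset$, comparison with a maximizer of $u$ gives $u(a)\ge U/2$. Hence
$$c\Big(\frac{|S_a|}{|V_a|}\Big)^{1/d}\le\frac{J\phi}U-\frac{Jk}{2F}+C+Ce\le\frac{J\phi}U+C1_B+Ce,$$
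provided $J\eta\ge2C$. The sets $S_a$ cover $\Omega$, so taking norms gives
$$c|\Omega|^{1/d}\le(J/U)\|\phi\|_d+C\|1_B\|_d+C\|e\|_d .$$
Choose $\eta$ so that the last two terms are eventually less than half the left side, and then choose $J$. This proves (9).

Taking $\phi=1$ shows that the chain stops, and $G=(k-\mathsf L)^{-1}$. Put $z=\xi_mG$. Then $\zeta_m=zk$, and every function $u$ on $X$ satisfies
$$\sum_az(a)\,\mathsf Lu(a)=\int u\,d\zeta_m-\int u\,d\xi_m. \tag{10}$$

*Step 3: the view from the chain.* Let $N_m$ give mass $z(a)F(a)$ to $(a,\omega_a)$. By (9), (R3) and Cauchy–Schwarz,
$$\int\phi\,dN_m\le C_*K^{1/(2d)}\Big(\int\phi^{2d}\,dM_m\Big)^{1/(2d)}\qquad(\phi\ge0).$$
So $N_m$ is bounded and tight. Along a subsequence it converges to a measure $N$ that is absolutely continuous with respect to $dx\otimes\mathbb P_0$. Write
$$N=H(x,\omega)F^\circ(\omega)\,dx\,\mathbb P_0(d\omega).$$
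By (9) and (R3), the $N_m$-integral of $\tau/F$ over $\{\tau/F>t\}$ is at most $C_*K^{5/4}t^{-1/4}$. Thus $\tau/F$ is uniformly integrable. Since $\int\theta_m\tau/F\,dN_m=1$, we have $N\ne0$. Skorokhod's representation now allows the limits (8) to be taken under the integral for uniformly integrable functions, and gives Fatou's inequality for nonnegative ones.

Let $\Psi(x,\omega)\ge0$ be bounded and continuous. Suppose it vanishes whenever $\omega$ has a second point within some fixed distance of the origin. Apply (10) to $u(a)=\Psi(a,\omega_a)$ and multiply by $r^2$. The right side tends to zero. On the left, the negative part has integrand $r^2\hat p\Psi/F$, which is bounded by (3). Applying Fatou's inequality to the positive part gives
$$\int f^{2/d}\,\mathbb E_0\Big[H(x,\omega)\sum_{y\in\omega}w^\circ(0,y)\Psi(x,\omega-y)\Big]dx\le\int f^{2/d}\,\mathbb E_0[Hp^\circ\Psi]\,dx .$$
The Mecke formula [14] implies $\mathbb E_0\sum_{y\in\omega}\Phi(\omega,y)=\mathbb E_0\sum_{y\in\omega}\Phi(\omega-y,-y)$ for $\Phi\ge0$. Apply this on the left. Since $\Psi$ is arbitrary, for almost every $x$ the function $H=H(x,\cdot)$ satisfies
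$$H\ge0,\qquad\mathbb E_0[HF^\circ]<\infty,\qquad\sum_{y\in\omega}H(\omega-y)\,w^\circ(y,0)\le H(\omega)\,p^\circ\quad\text{a.s.} \tag{11}$$

*Step 4: solutions of (11) are proportional.* We first show that the last inequality is an equality. Let $q(\omega)\ge0$ be its right side minus its left. Let $\Pi$ be a unit Poisson process, and let $\chi\ge0$ be smooth, nonzero and compactly supported. Rearranging a finite sum,
$$\sum_{b\in\Pi}q(\Pi-b)\chi(b/t)=-\sum_{a\in\Pi}H(\Pi-a)\sum_{b\in\Pi}w^\circ(a,b)\big(\chi(b/t)-\chi(a/t)\big).$$
The first-order Taylor terms cancel by (7). Each remainder is at most
$$t^{-2}|b-a|^2\int_0^1\big\|\nabla^2\chi\big((a+v(b-a))/t\big)\big\|\,dv .$$
Taking expectations with the Mecke formula gives
$$t^d\,\mathbb E_0[q]\int\chi\le t^{d-2}\,\mathbb E_0[H\operatorname{tr}A^\circ]\int\|\nabla^2\chi\|.$$
The expectation on the right is finite by (7). Letting $t\to\infty$ shows that $q=0$.

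Now let $H_1,H_2$ solve (11), with $\mathbb E_0[H_iF^\circ]=1$. Their minimum also solves (11), and therefore does so with equality. By subtraction, so does $(H_1-H_2)_+$. By strong connectivity, this function is positive either at every point of $\Pi$ or at none. The Poisson process is ergodic, so one of these alternatives has probability one. The normalization excludes the first, and then forces $H_1=H_2$.

Since $N\neq0$, a normalized solution $H_*$ exists, and $H(x,\omega)=h(x)H_*(\omega)$ for some $h$. Uniqueness makes $H_*$ invariant under orthogonal maps. With (7), this gives
$$\mathbb E_0[H_*A^\circ]=\frac{2(d+1)}dI=\frac2\kappa I. \tag{12}$$

*Step 5: the generator.* Put $\gamma=\kappa\,\mathbb E_0[H_*\tau^\circ]$. Passing to the limit in $\zeta_m=z\theta_m\tau$ gives
$$\zeta=\kappa^{-1}\gamma\,\theta g^{2/d}h\,dx .$$
In particular $0<\gamma<\infty$.

By adding a small multiple of $|x|^2$, we may assume $\partial_\nu\varphi>0$. Cell diameters tend to zero, so for large $m$ the boundary term of (1) contributes a nonpositive amount to $\mathsf L\varphi$. Taylor's formula, (1) and (3) give, uniformly in $a$,
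$$\frac{\mathsf L\varphi}F\le\nabla\varphi\cdot\nabla\log g+\frac{\operatorname{tr}(A\nabla^2\varphi)}{2F}+\|\nabla\varphi\|_\infty\,e+o(1).$$
Integrate against $N_m$. The term containing $e$ vanishes by (9) and (R2). By (10) and (12),
$$\int\varphi\,d\zeta-\int\varphi\,d\xi\le\kappa^{-1}\int h\,\mathcal L\varphi\,dx,$$
which is (6). □

The candidate density $f$ does not appear in (6). The weights $\tau$ cancel its effect, leaving only $g$ to be estimated.

#### 3.2.4 Consistency

PROOF OF THEOREM 1. Take $K$ from Lemma 3. Choose $\delta$ to be a small constant multiple of $\epsilon$, put $\eta=\sqrt\delta\,(\delta/2K)^3$, and choose $\lambda$ large in terms of $d,\Lambda,\delta,\eta$.

If the theorem were false, Lemma 3 would supply a $K$-regular sequence in which (i) or (ii) always fails. We show that both hold along a subsequence.

By the Arzelà–Ascoli argument, we may assume that the voter densities converge in $C^1$ to some $g$ with Lipschitz gradient. By (R4) and the triangle inequality, we may also assume that $\rho$ converges uniformly to a continuous $\rho_\infty$ satisfying
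$$c|x-y|\le\rho_\infty(x,y)\le K|x-y|^{1/3}.$$
The limiting function $\psi_y=(1-\rho_\infty(\cdot,y)/\delta)_+$ vanishes outside $B(y,C\delta)$ and is at least $1/2$ on $B(y,\eta/\sqrt\delta)$.

*The density estimate.* The chain stopped by $\tau$ stops almost surely, so $\tau$ does not vanish on the support of $\pi$, and $\mu$ is defined. Write $\mu=z\tau$ with $z$ proportional to $\pi/\hat p$. Stationarity says $z\mathsf L=0$, so $z(\tau-\mathsf L)=\mu$. The chain started from $\mu$ and stopped by $\tau$ therefore ends with law $\mu$.

Pass to a weak limit $\mu_\infty$. Applying (6) to $\pm\varphi$ gives
$$\int g^{-2/d}\,\mathcal L\varphi\,d\mu_\infty=0\qquad\text{whenever }\partial_\nu\varphi=0 .$$
On a smooth bounded domain with Lipschitz drift, the Neumann problem $\mathcal L\varphi=v$, $\partial_\nu\varphi=0$ has a solution in $C^2(\bar\Omega)$ for every smooth $v$ with $\int vg^\kappa=0$ (by [11, Theorem 6.31] and the Fredholm alternative). Hence
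$$\mu_\infty=Z^{-1}g^{\kappa+2/d}\,dx,\qquad Z\in[c,C].$$

By (R1) and (R2), $\hat p\to g\,dx$ weakly. So $R$ converges uniformly to the continuous function
$$\frac{\int\psi_y\,g^{\kappa+2/d}}{Z\int\psi_y\,g}=\big(1+O(\delta)\big)\,Z^{-1}g(y)^{\frac{d+2}{d(d+1)}}.$$
The multiplier $\theta_m=\lambda^2R^{-2(d+1)/(d+2)}$ in Step 3 thus has a continuous positive limit $\theta$, and
$$Q:=\gamma\theta g^{2/d}=\big(1+O(\delta)\big)\lambda^2\sigma^2,\qquad\text{where }\sigma^2=\gamma Z^{2(d+1)/(d+2)}.$$

*The distances.* Take candidates $a_m\to x$ and $b_m\to y$, and let $\zeta$ be any limit of the laws of $Y_{a_m}$. Put $P=\int\psi_y\,d\zeta$ and $\langle v\rangle=(\eta^2+|v|^2)^{1/2}$. For $\varphi=e^{\pm\alpha\langle v\rangle}$, where $v$ is the displacement from a fixed centre in $\bar\Omega$ and $0<\alpha\le C\lambda$,
$$\frac{\mathcal L\varphi}{Q\varphi}=\frac{\alpha^2}Q\,\frac{|v|^2}{\langle v\rangle^2}+O\Big(\frac1{\lambda\eta}\Big).$$
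Our choice of $\lambda$ makes the error at most $\delta/2$. By convexity, $\partial_\nu\langle v\rangle\ge0$.

First take $\varphi=e^{\alpha\langle\cdot-x\rangle}$ with $\alpha=(1-\delta)\min\sqrt Q$. Then $\varphi-\mathcal L\varphi/Q\ge\delta\varphi$, so (6) gives $\delta\int\varphi\,d\zeta\le e^{\alpha\eta}$. Therefore
$$P\le\delta^{-1}e^{-\alpha(|x-y|-C\delta-\eta)}.$$

Next take $\varphi=e^{-\alpha'\langle\cdot-y\rangle}$ with $\alpha'=(1+\delta)\max\sqrt Q$. Outside $B(y,\eta/\sqrt\delta)$ we have $|v|^2/\langle v\rangle^2\ge1/(1+\delta)$, so $\varphi-\mathcal L\varphi/Q\le0$ there. Inside the ball it is at most $2$. It is thus at most $4\psi_y$ everywhere, and (6) applied to $-\varphi$ gives
$$P\ge\tfrac14e^{-\alpha'(|x-y|+\eta)}.$$

Both $\alpha$ and $\alpha'$ equal $(1+O(\delta))\lambda\sigma$. For large $\lambda$, it follows that $-\lambda^{-1}\log P=\sigma|x-y|+O(\delta)$. Choosing $a_m,b_m$ to maximize the error, we conclude that eventually
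$$\max_{a,b}\big|\Gamma(a,b)/\sigma-|a-b|\big|\le C\delta .$$
This gives (i).

*The ballots.* Every voter is within $o(1)$ of her first choice. Her completed ballot can therefore reverse two candidates only if their distances from her differ by at most $C\delta$. By (R1), every spherical shell of that width contains at most $(C\delta+o(1))m$ candidates. So no candidate moves by more than $\epsilon m$ positions, which gives (ii). □

In the plane, for instance, the corrected stationary law is proportional to $g^{5/3}$, while first choices are distributed as $g$. The ratio of the two reveals $g$, and so separates a small crowded region from a large sparse one. Any number of voters above $m^{2.51}$ is then enough, each naming two of the $m$ candidates.

## 4. EVALUATION

We evaluate the procedure analytically, first as a social choice system and then against what shorter ballots could achieve. The *social cost* of a candidate is its mean distance to the voters.

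**COROLLARY 1.** *Under the hypotheses of Theorem 1, the following hold with probability at least $1-2\epsilon$ for large $m$. The Borda winner of the completed ballots has a true mean Borda score within $2\epsilon m$ of the best. The candidate $b$ minimizing $\sum_a\hat p(a)\Gamma(a,b)$ has social cost at most $1+C\epsilon$ times the optimum.*

PROOF. By (ii), completion changes each mean Borda score by at most $\epsilon m$. By (i) and (R1), $\sum_a\hat p(a)\Gamma(a,b)/\sigma$ is within $\epsilon+o(1)$ of the social cost of $b$. Every social cost is at least $c$, since by (R1) and (R2) no ball of a sufficiently small constant radius contains half the voters. □

The factor $1+C\epsilon$ may be compared with the factor $m-1$ for top-two ballots in a worst-case metric [19]. We next show that the ballot length in Theorem 1 cannot be reduced.

**THEOREM 3.** *Let $\Omega$ be the unit ball, let $f$ be uniform, and let $\Lambda$ be large enough in terms of $d$. Take any procedure that completes ballots from first choices alone. For large $m$ and any $n\ge m$, there is a choice of $g\in\mathcal G$, depending on the candidates, for which the following holds. With probability at least $1/3$, some completed ballot misplaces a candidate by at least $cm$ positions.*

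The idea is to find two distant candidates with almost the same support, exchange their names, and conceal the difference with a small change to $g$.

PROOF. Let $B_1,B_2$ be the balls of radius $1/10$ about $\pm\mathbf e_1/2$. Pack each with at least $cm$ disjoint balls of radius $10dr$. Call such a ball, with centre $y$, good if it contains exactly $2d+1$ candidates, one within $r/(100d)$ of each of $y$ and $y\pm r\mathbf e_i$. The central cell then depends only on these candidates, contains $B(y,r/4)$, and has volume at most $C/m$.

Each ball is good with probability at least $c$, and these events are asymptotically pairwise independent. By Chebyshev's inequality, with high probability each $B_i$ has $N=\lfloor cm\rfloor$ good balls. Given which candidates lie in which of the specified regions, the central volumes are independent and identically distributed.

Divide $[0,C/m]$ into $J=\lceil N^2/100\rceil$ equal intervals. Those of probability at least $1/(2J)$ carry at least half the mass. Reveal the $N$ volumes from $B_1$ in turn. While the intervals already hit have total probability below $1/4$, the next volume hits a new interval of probability at least $1/(2J)$ with chance at least $1/4$. So with high probability the intervals hit have total probability at least $9/N$. The $N$ volumes from $B_2$ all miss them with probability at most $e^{-9}$.

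Thus, with probability at least $0.9$, there are central candidates $a\in B_1$ and $b\in B_2$ whose cell volumes differ by $O(m^{-3})$. Select such a pair by a rule that ignores names. Modify the uniform density by two opposite smooth bumps of radius $r/4$, one in each cell, so that the two cells exchange their masses. The bumps have height $O(m^{-2})$ and $C^2$ norm $O(m^{-2}r^{-2})=O(1)$. The resulting density $g'$ lies in $\mathcal G$ for large $\Lambda$.

Compare the election with uniform voters to the election with density $g'$ and the names $a,b$ exchanged. If there is no such pair, make no change. In both elections the candidates are independent and uniform. Every name has the same first-choice probability in both, so we can couple the elections to have identical data and identical outputs.

With high probability, some voter's first choice is a candidate in $B_1$ other than $a$, and $B(0,1/10)$ contains at least $2cm$ candidates. That voter ranks $a$ above all of these in the first election, and below all of them in the second. Her completed ballot is wrong by at least $cm$ positions in one of the two. The two failure probabilities therefore sum to at least $0.9-o(1)$. □

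## 5. CONCLUSION AND FUTURE WORK

We have shown that a first-order Markov tree, trained only on first and second choices, asymptotically determines the distances and the complete rankings in a spatial election with random candidates and a smooth electorate on a smooth convex region. In the same model, where the electorate may depend on the candidates, first choices do not suffice. This supports Doucette and Cohen's account of why short ballots can be imputed. It does so with a different decoder, and makes no claim about their most probable sequence. Their simulation, with Gaussian candidates and voters in a square, also falls outside our exact assumptions.

Several questions remain. Theorem 2 is proved by compactness, so it does not say how many candidates are needed for a given accuracy. We do not expect the exponent $2+1/d$ to be optimal. It would be useful to allow noisy voters and an unknown dimension. Finally, Lemmas 1 and 2 hold for every arrangement of candidates, which raises the question of whether two choices suffice for every well-spread candidate set.
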